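# Averaged Random Projections With A Penalty: Convexity Separates Ridge From Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on randomly projected variables, averaged over many projections, is known to resemble ridge regression. We ask whether a penalty on the compressed coefficients can make the average do better, for instance as well as principal component regression. For convex penalties the answer is no. For every design, projection dimension and number of projections, the mean squared error is at least a universal constant times that of tuned ridge regression. This holds on average over Gaussian signals, with constant $1/16$, and in the minimax sense. There is no remainder term, and using no penalty at all is essentially optimal. For non-convex penalties the answer is reversed: the average can approximate every nonnegative spectral filter, including principal component regression. We show that this requires very large compressed coefficients.

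## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a fixed design and $Y=X\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. When $p$ is large, one can regress $Y$ on the $d$ columns of $X\phi$, where $\phi\in\mathbb R^{p\times d}$ is a random projection. With a penalty $\mathrm{pen}:\mathbb R^d\to[0,\infty]$, the estimator is
$$
\hat\beta^\phi=\phi\hat\gamma,\qquad \hat\gamma\in\operatorname*{argmin}_{\gamma\in\mathbb R^d}\ \tfrac12\|Y-X\phi\gamma\|_2^2+\mathrm{pen}(\gamma).\tag{1}
$$
Fits for independent projections can be computed on separate machines and then averaged.

The unpenalized estimator was analysed by Maillard and Munos (2009) and Kabán (2014). Building on Marzetta et al. (2011), Thanei et al. (2017) bounded the error of its average and compared it with both ridge regression and principal component regression (PCR). They also remarked that similar results should apply with an additional penalty. The two benchmarks are not equivalent, however. PCR is within a factor 4 of ridge regression and can be arbitrarily better (Dhillon et al., 2013). Slawski (2018) compares PCR with the unpenalized compressed estimator in detail.

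For zero or quadratic penalties the link with ridge regression is now well understood. Dereziński et al. (2020) establish it when $d$ is below the stable rank. LeJeune et al. (2024) and Patil and LeJeune (2024) establish it in proportional asymptotics. These arguments rely on the estimator being linear in $Y$.

For other convex penalties there are exact asymptotic formulas under random designs, for single fits (Bosch et al., 2023) and for ensembles (Loureiro et al., 2022). Lower bounds that hold over whole classes of convex penalties are given by Celentano and Montanari (2022) and Tan et al. (2026). They concern a single uncompressed fit and a large random design. None of these results says whether the lasso, or some penalty tailored to a given $X$, can move the averaged estimator from ridge regression towards PCR.

A lower bound for a single fit cannot settle this question. Such a bound may be due entirely to the variance caused by $\phi$, which averaging removes. We therefore study the average itself, and find that the answer depends on convexity. The main tool is a winding number. When the projection is turned in the plane of two principal components, a suitably centred solution of (1) turns exactly once as well. For convex penalties this ties the shrinkage of the two components together.

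Section 2 gives the lower bounds for convex penalties and a matching upper bound. Section 3 treats non-convex penalties, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 Theoretical Results

We work in the basis of principal components, so that $\Sigma=X'X=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. The error of an estimator is
$$
\mathrm{MSE}(\hat\beta,\beta)=\mathbb E_\phi\mathbb E_\varepsilon\|X\hat\beta-X\beta\|_2^2 .
$$
Coordinates with $\lambda_i=0$ enter neither this error nor the squared loss in (1). We delete them and assume that all $\lambda_i>0$. High-dimensional designs are thus included, and $d$ is unrestricted.

**Definition 1.** A *scheme* is a random pair $(\phi,\mathrm{pen})$, independent of $(\beta,\varepsilon)$, such that $(U\phi,\mathrm{pen})$ has the same law as $(\phi,\mathrm{pen})$ for every orthogonal $U$. It is *convex* if $\mathrm{pen}$ is almost surely convex. We write $\hat\beta^K$ for the average of (1) over $K$ independent draws of the pair, and $\hat\beta^\infty=\mathbb E_\phi[\hat\beta^\phi]$.

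We assume that (1) has a finite minimum, attained at a measurable $\hat\gamma$, and that $\mathbb E_\phi\|\hat\beta^\phi\|_2<\infty$ for every $Y$. For Gaussian $\phi$ and a fixed penalty, all moments of $\hat\beta^\phi$ are finite, as one sees by comparing $\hat\gamma$ with a fixed vector.

Convex schemes include Gaussian and uniformly random orthogonal projections, combined with the lasso, elastic net, group lasso, SLOPE or any convex constraint. A ridge penalty on $\phi\gamma$ may be added. The penalty may vary between members of the ensemble. It may be chosen with knowledge of $X$, of $\sigma$, and of the prior or parameter set below.

For $\kappa\in[0,\infty]$ let $\hat\beta^{\rm Ridge}_\kappa=(\Sigma+\kappa I)^{-1}X'Y$, and put
$$
t_i(\kappa)=\frac{\lambda_i}{\lambda_i+\kappa},\qquad w_i(\kappa)=1-t_i(\kappa).
$$
Then
$$
\mathrm{MSE}(\hat\beta_\kappa^{\rm Ridge},\beta)=\sum_i\lambda_i\beta_i^2w_i(\kappa)^2+\sigma^2\sum_it_i(\kappa)^2.\tag{2}
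$$
Our main result compares every convex scheme with (2).

**Theorem 1.** *Let $\beta_1,\dots,\beta_p$ be independent centred Gaussian variables with arbitrary variances, independent of $\varepsilon$. For every convex scheme there is a $\kappa\in[0,\infty]$ such that, for all $1\le K\le\infty$ and all $i$,*
$$
\mathbb E\big(\hat\beta^K_i-\beta_i\big)^2\ \ge\ \frac1{16}\,\mathbb E\big(\hat\beta^{\rm Ridge}_{\kappa,i}-\beta_i\big)^2.\tag{3}
$$
*In particular, $\mathbb E_\beta\mathrm{MSE}(\hat\beta^K,\beta)\ge\frac1{16}\min_\kappa\mathbb E_\beta\mathrm{MSE}(\hat\beta_\kappa^{\rm Ridge},\beta)$.*

*Proof.* See Appendix.

The constant in (3) cannot be raised above $1/4$. To see this, take $p=d=2$ and let a fair coin decide between no penalty and the constraint $\gamma=0$. Then $\hat\beta^\infty$ is half the least squares estimator. Now set $\beta_1=0$, and let $\lambda_1/\lambda_2$ and $\lambda_2\mathrm{Var}(\beta_2)$ tend to infinity. Every ridge estimator has $t_1$ or $w_2$ close to one, and so loses a factor close to 4 in one coordinate.

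There is also a version without a prior. Call $\Theta\subset\mathbb R^p$ *solid* if, together with $\beta$, it contains every $\tilde\beta$ with $|\tilde\beta_i|\le|\beta_i|$ for all $i$. The ellipsoids defined by source conditions are solid.

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for every compact solid $\Theta$, every convex scheme and all $1\le K\le\infty$,*
$$
\sup_{\beta\in\Theta}\mathrm{MSE}(\hat\beta^K,\beta)\ \ge\ c_0\min_\kappa\sup_{\beta\in\Theta}\mathrm{MSE}(\hat\beta^{\rm Ridge}_\kappa,\beta).
$$

*Proof.* See Appendix.

Ridge regression is itself a convex scheme, with $\phi$ a random $p\times p$ orthogonal matrix. Theorem 2 therefore determines the minimax error of convex schemes up to a constant.

The gap to PCR can be polynomial in $n$. Take $p=n$, $\sigma=1$ and $\lambda_i=n/i$, which is the decay used in the simulations of Thanei et al. (2017). Let $\beta_1\sim\mathcal N(0,1)$ and $\beta_i=0$ for $i>1$. PCR with one component has MSE equal to 1. Put $m=\lfloor n^{1/3}\rfloor$. If $\kappa\le n/m$, the variance in (2) is at least $m/4$. Otherwise the expected squared bias is at least $n/(4m^2)\ge m/4$. Every convex scheme thus has
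$$
\mathbb E_\beta\mathrm{MSE}(\hat\beta^K,\beta)\ \ge\ \lfloor n^{1/3}\rfloor/64,\tag{4}
$$
however large $d$ and $K$ are.

Both theorems rest on an inequality in two dimensions. The derivative of (1) with respect to $Y$ is that of a generalized ridge estimator, whose penalty matrix comes from the Hessian of the penalty at the solution. The solution depends on the orientation of $\phi$, so this matrix is not rotation invariant, and results for quadratic penalties do not apply. The next lemma overcomes this difficulty. We write $U_\theta$ for the rotation of the plane by the angle $\theta$.

**Lemma 1.** *Let $R:\mathbb R^2\to(-\infty,\infty]$ be proper, convex, lower semicontinuous and bounded below. Let $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$ have positive entries, in either order, and define*
$$
b(\theta,c)=\operatorname*{argmin}_{b\in\mathbb R^2}\ \tfrac12b'\Lambda b-c'b+R(U_\theta b).
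$$
*Let $c=D\xi$, where $D$ is a positive diagonal matrix and $\xi$ has a rotation invariant density. Let $\theta$ be uniform on $[0,\pi]$ and independent of $\xi$. Put $T_i=\mathbb E[\lambda_i\,\partial b_i/\partial c_i]$. Then for every $\kappa\in(0,\infty)$, with $t_i=t_i(\kappa)$ and $w_i=w_i(\kappa)$,*
$$
\frac{w_2}{w_1}\,(1-T_1)+\frac{t_1}{t_2}\,T_2\ \ge\ \min(w_2,t_1).\tag{5}
$$

*Proof.* See Appendix.

For $\lambda_2\le\kappa\le\lambda_1$, the lemma says that one cannot have both much less bias than ridge regression in the first component and much less variance in the second.

The lower bounds are matched by the unpenalized estimator of Thanei et al. (2017). Let $\hat\beta_d$ denote $\hat\beta^\infty$ for Gaussian $\phi$ and $\mathrm{pen}=0$. The following bound is a short consequence of Halko et al. (2011). An asymptotic counterpart is given by Patil and LeJeune (2024).

**Proposition 1.** *For every $\kappa\in[0,\infty]$ there is a $d\le p$ such that, for all $\beta$,*
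$$
\mathrm{MSE}(\hat\beta_d,\beta)\le5\,\mathrm{MSE}(\hat\beta_\kappa^{\rm Ridge},\beta)+6\sigma^2 .
$$

*Proof.* See Appendix.

Combining this with Theorem 1 shows that tuning $d$ alone is as good, up to constants, as tuning over all convex schemes.

**Corollary 1.** *In the setting of Theorem 1, every convex scheme satisfies*
$$
\min_d\mathbb E_\beta\mathrm{MSE}(\hat\beta_d,\beta)\le80\,\mathbb E_\beta\mathrm{MSE}(\hat\beta^K,\beta)+6\sigma^2 .
$$

## 3 Non-Convex Penalties

In this section $\phi$ has i.i.d. $\mathcal N(0,1/d)$ entries and the penalty is not random. One might suspect that Theorem 1 follows from rotation invariance alone. In fact, without convexity every nonnegative spectral filter can be reached.

**Theorem 3.** *Let $f\ge0$ be a function on the spectrum of $\Sigma$. For every Gaussian law of $Y$ and every $\epsilon>0$, there are a dimension $d$ and a lower semicontinuous penalty, not depending on $Y$, such that*
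$$
\mathbb E_Y\big\|\hat\beta^\infty-f(\Sigma)X'Y\big\|_2^2\le\epsilon .
$$
*No other linear function of $X'Y$ can be approximated in this sense.*

*Proof.* See Appendix.

The choice $f(\lambda)=\lambda^{-1}1\{\lambda\ge\lambda_0\}$ gives PCR. In the example leading to (4), some non-convex penalty therefore achieves an expected MSE below 2. The approximation can also be made uniform over bounded sets of $\beta$, because the corresponding laws of $Y$ are dominated by a multiple of a single Gaussian law.

The penalty in the proof is a shifted ridge penalty whose value is lowered at finitely many points. These points are selected rarely and have a very large norm. Our last result shows that large coefficients are needed by any penalty that leaves the convex hull of the ridge path.

**Theorem 4.** *For every penalty and every $Y$ there is a probability measure $\mu$ on $[0,\infty]$ such that*
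$$
\Big\|\hat\beta^\infty-\int\hat\beta^{\rm Ridge}_\kappa\,\mu(d\kappa)\Big\|_2^2\ \le\ \frac{\mathbb E_\phi\|\hat\gamma\|_2^2}{d}.\tag{6}
$$

*Proof.* See Appendix.

Thus best subset selection, or any other penalty, averages to a mixture of ridge estimators as long as $\mathbb E_\phi\|\hat\gamma\|_2^2\ll d$. The bound is sharp up to a factor $\pi/2$. Indeed, take $n=p=1$ and $X=1$, constrain $\gamma$ to two opposite unit vectors, and let $Y\downarrow0$. The left side of (6) then tends to $2/(\pi d)$, while the right side equals $1/d$.

## 4 Discussion

Ridge regression is the right benchmark for averaged compressed regression with a convex penalty. No choice of penalty, dimension or ensemble size improves on it by more than a constant, and the unpenalized estimator already comes within constants of it. PCR can be reached with non-convex penalties, but only through large coefficients. Theorem 3 marks the limit of the lower bounds and is not meant as a practical method.

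The results have several limitations. Theorems 1 and 2 assume Gaussian noise and a penalty that is not tuned on $Y$. They bound average and worst-case errors, and do not exclude superefficiency at particular values of $\beta$. Rotation invariance is used throughout, so random sign and sparse projections are not covered. Finally, the best constant in (3) is only known to lie between $1/16$ and $1/4$, and we have not tried to optimize $c_0$.

## 5 Appendix

Outside Lemma 1 we write $c=X'Y$. Up to a constant, the squared loss in (1) equals $L(\phi\gamma)$, where $L(b)=\frac12b'\Sigma b-c'b$.

### Lemma 1 (two components)

*Proof.* Assume first that $R$ is finite and smooth, and that $\delta=\lambda_1-\lambda_2\ne0$.

*Step 1: centring.* For each $\theta$, the vector $DU_\theta'\xi$ has the law of $c$. We may therefore compute $T_i$ along the curves $c(\theta)=DU_\theta'\xi$. As (5) is linear in $(T_1,T_2)$, it suffices to prove it for fixed $\xi$, averaging over $\theta$ only.

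Since $\delta\neq0$, there are real numbers $\alpha_0,\alpha_1$ with $D=\alpha_0I+\alpha_1\Lambda$. Put
$$
z(\theta)=b(\theta,c(\theta))-\alpha_1U_\theta'\xi,\qquad S(x)=R(x+\alpha_1\xi)-\alpha_0\xi'x .
$$
The function $S$ is convex and does not depend on $\theta$. The first-order condition for $b$ becomes
$$
\Lambda z+U_\theta'\nabla S(U_\theta z)=0.\tag{7}
$$
This equation has a unique solution, which is smooth in $\theta$. Moreover,
$$
\frac{\partial b}{\partial c}=G:=(\Lambda+H)^{-1},\qquad H=U_\theta'\nabla^2S(U_\theta z)U_\theta\succeq0 .
$$
Hence $P_i:=\lambda_iG_{ii}\in[0,1]$.

We prove the inequality for every smooth convex $S$. We may assume $\nabla S(0)\ne0$, since otherwise we can add a small linear function to $S$ and let it tend to zero. Then $z(\theta)\ne0$ for all $\theta$. Uniqueness in (7) also gives $z(\theta+\pi)=-z(\theta)$.

*Step 2: a differential equation.* Write $U_\theta=e^{\theta J}$ with $J(x_1,x_2)'=(-x_2,x_1)'$. Differentiating (7) and using (7) once more gives $(\Lambda+H)\dot z=-J\Lambda z-HJz$. Equivalently,
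$$
\dot z=-Jz+G(\Lambda J-J\Lambda)z.
$$
In coordinates,
$$
\dot z_1=Az_2-\delta G_{12}z_1,\qquad \dot z_2=-Bz_1-\delta G_{12}z_2,
$$
where $A=1-\delta G_{11}$ and $B=1+\delta G_{22}$. The number $A$ lies between $1$ and $\lambda_2/\lambda_1$, and $B$ lies between $1$ and $\lambda_1/\lambda_2$. Both are therefore positive.

Fix $k>0$ and let $\omega(\theta)$ be a continuous argument of the complex number $kz_2+\mathrm iz_1$. This is the angle of Prüfer (1926). The terms containing $G_{12}$ cancel in its derivative:
$$
\dot\omega=\frac{k(z_2\dot z_1-z_1\dot z_2)}{k^2z_2^2+z_1^2}=\frac Ak\cos^2\omega+kB\sin^2\omega>0.\tag{8}
$$

*Step 3: the winding number.* Since $z(\pi)=-z(0)$, the increase of $\omega$ on $[0,\pi]$ is a positive odd multiple of $\pi$.

Suppose that $z_1(\theta)=0$. Then $\Lambda z=\lambda_2z$, so $x=U_\theta z$ solves $\lambda_2x+\nabla S(x)=0$. This equation does not involve $\theta$, and it has a unique solution $x^*\neq0$. The vector $U_\theta(0,1)'$ must be parallel to $x^*$, which determines $\theta$ modulo $\pi$. Thus $z_1$ has at most one zero in $[0,\pi)$, and the increase of $\omega$ is exactly $\pi$.

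Writing $\langle\cdot\rangle$ for the average over $\theta$, we conclude from (8) that
$$
\big\langle(A/k-1)\cos^2\omega+(kB-1)\sin^2\omega\big\rangle=0.\tag{9}
$$

*Step 4: comparison with ridge regression.* Take $k=(\lambda_2+\kappa)/(\lambda_1+\kappa)$. Then $A-k=\delta(t_1-P_1)/\lambda_1$ and $B-1/k=\delta(P_2-t_2)/\lambda_2$. It follows that
$$
\frac Ak-1=\frac\delta{\lambda_1}\,w_2\Big(\frac{1-P_1}{w_1}-1\Big),\qquad kB-1=\frac\delta{\lambda_1}\,t_1\Big(\frac{P_2}{t_2}-1\Big).
$$
Insert these in (9) and cancel $\delta/\lambda_1$:
$$
\Big\langle\frac{w_2}{w_1}(1-P_1)\cos^2\omega+\frac{t_1}{t_2}P_2\sin^2\omega\Big\rangle=\big\langle w_2\cos^2\omega+t_1\sin^2\omega\big\rangle\ge\min(w_2,t_1).
$$
Since $1-P_1$ and $P_2$ are nonnegative, we may bound the trigonometric factors on the left by one. This proves (5).

*Step 5: general $R$ and $\Lambda$.* Let $R_l$ be the Moreau envelope of $R$ with parameter $1/l$, mollified so that it changes by at most $1/l$. If $\lambda_1=\lambda_2$, also replace $\lambda_2$ by $\lambda_2+1/l$. The objectives are uniformly strongly convex and epi-converge. Their minimizers $b^{(l)}(\theta,c)$ therefore converge to $b(\theta,c)$ (Rockafellar and Wets, 1998, Chapter 7).

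The maps $b^{(l)}(\theta,\cdot)$ are uniformly Lipschitz, so their partial derivatives converge weak-$*$ in $L^\infty(\mathbb R^2)$. We integrate against the density of $c$, and then over $\theta$ by bounded convergence. This shows that the $T_i$ converge, so (5) passes to the limit. ∎

### Theorem 1 (Gaussian signals)

*Proof.* Minimizing out the other coordinates shows that $\hat\beta_i^\phi$ is a one-dimensional proximal map of $c_i/\lambda_i$. It is therefore Lipschitz in $c_i$, and
$$
P_i:=\lambda_i\,\partial\hat\beta^\phi_i/\partial c_i\in[0,1]
$$
almost everywhere. Let $T_i=\mathbb EP_i$, where the expectation is over $\phi$, $\mathrm{pen}$, $\beta$ and $\varepsilon$.

*Step 1: pairs of components.* We claim that, for all $i,j$ and all $0<\kappa<\infty$,
$$
\eta:=\max\Big\{\frac{1-T_i}{w_i(\kappa)},\ \frac{T_j}{t_j(\kappa)}\Big\}\ge\frac14.\tag{10}
$$
For $i=j$ the maximum is at least one. Otherwise relabel the coordinates so that $(i,j)=(1,2)$. Condition on $\phi$, $\mathrm{pen}$ and $c_3,\dots,c_p$. Let $R$ be the lower semicontinuous hull of
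$$
x\mapsto\inf\Big\{\mathrm{pen}(\gamma)+\sum_{l\ge3}\big(\tfrac12\lambda_l(\phi\gamma)_l^2-c_l(\phi\gamma)_l\big)\ :\ ((\phi\gamma)_1,(\phi\gamma)_2)'=x\Big\}.
$$
This function is proper, convex and bounded below.

Multiply the first two rows of $\phi$ by $U_\theta'$. The first two coordinates of (1) then equal $b(\theta,(c_1,c_2)')$, because taking the hull preserves an attained minimum. The rotation does not change the law of the scheme.

The pair $(c_1,c_2)$ is independent of the conditioning variables and has a law of the kind required in Lemma 1. These are the only properties of the law of $c$ used in this step. Taking expectations shows that the present $T_1,T_2$ satisfy (5) for every ridge parameter.

We now distinguish four cases. Throughout, $t_l$ and $w_l$ are evaluated at $\kappa$.

* If $\lambda_1\le\lambda_2$, apply (5) with parameter $\sqrt{\lambda_1\lambda_2}$. It gives $1-T_1+T_2\ge\sqrt{\lambda_2}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})\ge\frac12$.
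* If $\lambda_2\le\kappa\le\lambda_1$, apply (5) with parameter $\kappa$. It gives $\eta(w_2+t_1)\ge\frac12$.
* If $\lambda_2<\lambda_1<\kappa$, apply (5) with parameter $\lambda_1$. Since $t_2/t_2(\lambda_1)=(\lambda_1+\lambda_2)/(\kappa+\lambda_2)\le2t_1$, it gives $\eta(2w_1+t_1)\ge\frac12$.
* If $\kappa<\lambda_2<\lambda_1$, apply (5) with parameter $\lambda_2$. Since $w_1/w_1(\lambda_2)\le2w_2$, it gives $\eta(w_2+2t_2)\ge\frac12$.

In each case $2\eta\ge\frac12$, which proves (10).

*Step 2: one parameter for all components.* Consider the two closed subsets of $[0,\infty]$
$$
\{\kappa:\ 1-T_i\ge w_i(\kappa)/4\ \text{for all }i\},\qquad\{\kappa:\ T_j\ge t_j(\kappa)/4\ \text{for all }j\}.
$$
The first contains $0$ and the second contains $\infty$. By (10) they cover $[0,\infty]$. Since this interval is connected, the two sets have a common point $\kappa$.

*Step 3: the error.* Write $c_i/\sqrt{\lambda_i}=m_i+\tilde\varepsilon_i$. Here $m_i=\sqrt{\lambda_i}\beta_i$ has variance $\tau_i^2$, and the $\tilde\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. Let $\Delta_i=\sqrt{\lambda_i}(\hat\beta_i^K-\beta_i)$. For every $K$, Gaussian integration by parts gives
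$$
\mathbb E[\Delta_i\tilde\varepsilon_i]=\sigma^2T_i,\qquad\mathbb E[\Delta_im_i]=-\tau_i^2(1-T_i).
$$
The variables $m_i$ and $\tilde\varepsilon_i$ are orthogonal, so Bessel's inequality yields
$$
\mathbb E\Delta_i^2\ \ge\ \tau_i^2(1-T_i)^2+\sigma^2T_i^2\ \ge\ \tfrac1{16}\big(\tau_i^2w_i(\kappa)^2+\sigma^2t_i(\kappa)^2\big).
$$
Dividing by $\lambda_i$ gives (3). ∎

### Theorem 2 (minimax error)

*Proof.* Fix $\beta^*\in\Theta$ and put $a_i=\sqrt{\lambda_i}|\beta^*_i|$. In the notation of the previous proof, let the $m_i$ be independent and uniform on $[-a_i,a_i]$. This prior is supported in $\Theta$.

Put $T_i=\mathbb EP_i$. Let $W_i$ be the expectation of $1-P_i$ when $m_i$ is instead given the density $3(a_i^2-m^2)/(4a_i^3)$ on $[-a_i,a_i]$. This density is the zero bias transform of the uniform law (Goldstein and Reinert, 1997). If $a_i=0$, both laws are the point mass at zero.

Integration by parts gives $\mathbb E[\Delta_im_i]=-a_i^2W_i/3$. Bessel's inequality now reads
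$$
\mathbb E\Delta_i^2\ge a_i^2W_i^2/3+\sigma^2T_i^2.\tag{11}
$$

Let $r_i=\max(a_i/2,\sigma)$. Under either law of $m_i$, the density of $m_i+\tilde\varepsilon_i$ is at least $1/(17r_i)$ on $[-r_i,r_i]$. For $a_i=0$ this is immediate. For $a_i>0$, both laws have density at least $1/(2a_i)$ on $[-a_i/2,a_i/2]$, and there are two cases.

* If $a_i\ge2\sigma$, the convolution is at least $\mathbb P(0\le\tilde\varepsilon_i\le\sigma)/(2a_i)\ge1/(12r_i)$.
* If $a_i<2\sigma$, then $m_i\in[0,\sigma]$ with probability at least $1/4$. On $[0,\sigma]$ the convolution is then at least $e^{-1/2}/(4\sqrt{2\pi}\sigma)\ge1/(17\sigma)$, and it is symmetric.

Fix $i\ne j$. In the expectations defining $W_i$ and $T_j$, the law of $(m_i+\tilde\varepsilon_i,m_j+\tilde\varepsilon_j)$ thus dominates $\pi/17^2$ times the uniform law on the ellipse with semi-axes $r_i,r_j$. Note that $\pi/17^2\ge1/100$. The other coordinates are independent of this pair and have the same law in both expectations.

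Step 1 of the previous proof applies to the uniform law on the ellipse. Since $1-P_i$ and $P_j$ are nonnegative, we obtain
$$
\max\{W_i/w_i(\kappa),\ T_j/t_j(\kappa)\}\ge1/400\qquad\text{for all }0<\kappa<\infty .
$$
The same holds for $i=j$, because the density bound gives $W_i+T_i\ge2/17$. The connectedness argument of Step 2 and (11) then yield
$$
\sup_{\beta\in\Theta}\mathrm{MSE}(\hat\beta^K,\beta)\ \ge\ \frac1{3\cdot400^2}\,\min_\kappa\mathrm{MSE}(\hat\beta^{\rm Ridge}_\kappa,\beta^*).\tag{12}$$

It remains to choose $\beta^*$. Let $\mathcal V(\kappa)$ be the variance term in (2), and let $\mathcal B(\kappa)$ be the maximum of the bias term over $\Theta$. Both are continuous and monotone, with $\mathcal B(0)=\mathcal V(\infty)=0$. They therefore agree at some $\kappa^*$.

Let $\beta^*$ attain $\mathcal B(\kappa^*)$. Considering $\kappa\le\kappa^*$ and $\kappa\ge\kappa^*$ separately shows that the minimum in (12) is at least
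$$
\mathcal V(\kappa^*)=\tfrac12\sup_{\beta\in\Theta}\mathrm{MSE}(\hat\beta^{\rm Ridge}_{\kappa^*},\beta).
$$
The theorem follows with $c_0=10^{-6}$. ∎

### Proposition 1 (no penalty)

*Proof.* Let $P$ be the orthogonal projection onto the range of $\Sigma^{1/2}\phi$. By sign symmetry of the rows of $\phi$, we have $\mathbb EP=\mathrm{diag}(T_1,\dots,T_p)$. For $d\le p$ we have $\sum_iT_i=d$ and, as in Thanei et al. (2017),
$$
\mathrm{MSE}(\hat\beta_d,\beta)=\sum_i\lambda_i\beta_i^2(1-T_i)^2+\sigma^2\sum_iT_i^2 .
$$
For $\kappa=0$ take $d=p$, and for $\kappa=\infty$ take $d=1$. Otherwise let $k$ be the number of eigenvalues above $\kappa$, and let $\rho$ be the sum of the remaining ones. Put $d=\min(p,\,k+2+\lceil\rho/\kappa\rceil)$.

We first show that $T_i\ge t_i(\kappa)$. This is clear if $d=p$, so assume $k+3\le d<p$. Rescale $\phi$ to have standard Gaussian entries. Let $g'$ be its $i$-th row, and let the subscript $-i$ denote deletion of coordinate $i$. With $W=\phi_{-i}'\Sigma_{-i}\phi_{-i}$, the Sherman–Morrison formula gives
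$$
1-P_{ii}=\frac Z{Z+\lambda_i},\qquad Z=\frac1{g'W^{-1}g}.
$$
By rotation invariance, $Z$ has the law of the product of the independent variables $\|g\|_2^{-2}$ and $1/(W^{-1})_{dd}$. The first has mean $1/(d-2)$. The second is the squared distance of the last column of $\Sigma_{-i}^{1/2}\phi_{-i}$ from the span of the others.

We use the following bound of Halko et al. (2011, proof of Theorem 10.5). If $Q$ projects onto the range of $M\Omega$, where $\Omega$ is standard Gaussian with $l\ge k+2$ columns, then
$$
\mathbb E\|(I-Q)M\|_F^2\le\frac{l-1}{l-1-k}\sum_{j>k}\sigma_j(M)^2 .
$$
Taking $M=\Sigma_{-i}^{1/2}$ and $l=d-1$ gives $\mathbb EZ\le\rho/(d-2-k)\le\kappa$. Jensen's inequality now shows that $T_i\ge t_i$.

The bias is therefore at most that of ridge regression. For the variance, use $d\le3+\sum_i\min(1,\lambda_i/\kappa)$ and $\min(1,\lambda_i/\kappa)-t_i\le2t_i^2$. These give
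$$
\sum_iT_i^2\le\sum_it_i^2+2\sum_i(T_i-t_i)\le5\sum_it_i^2+6.\qquad∎
$$

### Theorem 3 (all nonnegative filters)

*Proof.* After rescaling $\gamma$, we may assume that $\phi$ has standard Gaussian entries. Call a function of $c$ *attainable* if, for every Gaussian law of $c$, it is an $L^2$ limit of maps $c\mapsto\hat\beta^\infty(c)$.

If $\psi$ is attainable, so is $c\mapsto r\psi(c/r)$ for every $r>0$. This follows by replacing $\mathrm{pen}(\gamma)$ with $r^2\mathrm{pen}(\gamma/r)$.

*Step 1: the penalty.* Let $\ell_1,\ell_2,\dots$ be the distinct eigenvalues of $\Sigma$. Fix $d\ge3$ and numbers $\zeta_j>0$. For small $h>0$ put
$$
q_j=(d-1)\ell_j,\qquad M=h^{-d},\qquad k=h^{2-d},\qquad M_j=\frac{kM}{k+q_j}.
$$
Let $e_1$ be the first unit vector in $\mathbb R^d$. Define $\mathrm{pen}(\gamma)=\frac k2\|\gamma-Me_1\|_2^2$, except at the points $-M_je_1$, where
$$
\mathrm{pen}(-M_je_1)=\tfrac k2(M-M_j)^2-2M_j\zeta_j .
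$$
For small $h$ these values are positive and lie below the quadratic. The penalty is thus nonnegative and lower semicontinuous.

Write $W=\phi'\Sigma\phi$, $g=\phi e_1$ and $v=We_1$. Let $\mathcal H$ be the objective without the exceptional points. Its minimizer is
$$
\gamma_+=(W+kI)^{-1}(kMe_1+\phi'c),
$$
and $\nabla\mathcal H(M_je_1)=M_j(v-q_je_1)-\phi'c$.

The objective at the $j$-th exceptional point equals $\mathcal H(M_je_1)-2M_j(\zeta_j-c'g)$. That point therefore beats $\gamma_+$ exactly when
$$
\tfrac12\big\|(W+kI)^{-1/2}\big(M_j(v-q_je_1)-\phi'c\big)\big\|_2^2<2M_j(\zeta_j-c'g).\tag{13}
$$

*Step 2: a density.* We have $v_1=g'\Sigma g$, so $g=\sqrt{v_1}\,\Sigma^{-1/2}o$ for a unit vector $o\in\mathbb R^p$. Given $g$, the variables $v_2,\dots,v_d$ are i.i.d. $\mathcal N(0,v_1o'\Sigma o)$. With respect to Lebesgue measure times surface measure, $(v,o)$ therefore has density
$$
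\varrho(v,o)\propto v_1^{p/2-1}(v_1o'\Sigma o)^{-(d-1)/2}\exp\Big(-\frac{v_1o'\Sigma^{-1}o}2-\frac{\sum_{l\ge2}v_l^2}{2v_1o'\Sigma o}\Big).
$$
It is smooth and positive for $v_1>0$. Put $\varrho_j(o)=\varrho(q_je_1,o)$ and $g_j(o)=\sqrt{q_j}\,\Sigma^{-1/2}o$.

*Step 3: the limit $h\to0$.* Let $N=\log(1/h)$. We write $\tilde O(x)$ for a quantity bounded by $CN^Cx$, where $C$ depends only on $\Sigma$, $d$ and the $\zeta_j$.

We always have $\|\phi\hat\gamma\|_2\le\|\phi\|(M+\|\phi\|\|c\|_2)$, and the same bound holds for $\phi\gamma_+$. By Gaussian tail bounds, the events $\|\phi\|>N$ and $\|c\|_2>N$ contribute less than any power of $h$ to the expectations below. So assume $\|\phi\|\le N$ and $\|c\|_2\le N$. Then
$$
M_j=M(1+O(h)),\qquad(W+kI)^{-1}=k^{-1}(I+\tilde O(h)),\qquad Mh^2=k .
$$

Put $u=(v-q_je_1)/h$. Condition (13) forces $u=\tilde O(1)$, and hence $g=g_j(o)+\tilde O(h)$. It therefore lies between the two conditions
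$$
\|u\|_2^2<4\big(\zeta_j-c'g_j(o)\big)\pm\eta_h,
$$
where $\eta_h=\tilde O(h)$ is deterministic. For small $h$ these events are disjoint for different $j$. Given $o$, either condition confines $v$ to a ball of volume
$$
h^d\Big[C_d\big(\zeta_j-c'g_j(o)\big)_+^{d/2}+\tilde O(h)\Big],
$$
where $C_d$ is the volume of a ball of radius 2 in $\mathbb R^d$. On this ball $\varrho(v,o)=\varrho_j(o)+\tilde O(h)$.

When the $j$-th point is selected, $\gamma_+-M_je_1=-(W+kI)^{-1}\nabla\mathcal H(M_je_1)=\tilde O(1/h)$. Thus
$$
\phi\hat\gamma-\phi\gamma_+=-2M\big(g_j(o)+\tilde O(h)\big).
$$
Finally, the symmetry $\phi\to-\phi$ gives $\mathbb E[\phi\gamma_+]=\mathbb E[\phi(W+kI)^{-1}\phi']c=\tilde O(h)$.

Since $Mh^d=1$, these estimates give $\hat\beta^\infty(c)=\psi(c)+\tilde O(h)$, uniformly in $\|c\|_2\le N$, where
$$
\psi(c)=-2C_d\sum_j\int g_j(o)\big(\zeta_j-c'g_j(o)\big)_+^{d/2}\varrho_j(o)\,do .
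$$
As $\psi$ grows at most polynomially, it is attainable.

*Step 4: linearization.* We have $\psi(0)=0$ by the symmetry $o\to-o$. The function $\psi$ is continuously differentiable, with a derivative of polynomial growth. By dominated convergence, $r\psi(c/r)$ tends in $L^2$, as $r\to\infty$, to
$$
\sum_j\alpha_j\,\Sigma^{-1/2}\Big(\int oo'\,\nu_j(do)\Big)\Sigma^{-1/2}c.\tag{14}
$$
Here $\nu_j$ is the probability measure with density proportional to $\varrho_j$, and $\alpha_j$ is a positive multiple of $\zeta_j^{d/2-1}$. By choice of the $\zeta_j$, the map (14) is attainable for all $d\geq3$ and all positive $\alpha_j$.

*Step 5: the limit $d\to\infty$.* The density of $\nu_j$ is proportional to $\exp(-\frac{d-1}2I_j(o))$, where
$$
I_j(o)=\ell_j\,o'\Sigma^{-1}o+\log(o'\Sigma o)\ \ge\ \sum_io_i^2\big(\ell_j/\lambda_i+\log\lambda_i\big)\ \ge\ 1+\log\ell_j .
$$
Equality holds throughout exactly when $o$ lies in the eigenspace of $\ell_j$. So $\nu_j$ concentrates on that eigenspace as $d\to\infty$. It is also invariant under orthogonal maps of the eigenspace. Hence $\int oo'\,d\nu_j\to\Pi_j/\mathrm{trace}(\Pi_j)$, where $\Pi_j$ is the eigenprojection.

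It follows that $f(\Sigma)c$ is attainable for every $f>0$. By continuity, this extends to every $f\ge0$.

*Converse.* For any penalty, $\hat\beta^\infty(c)$ is a subgradient of the finite convex function
$$
c\mapsto-\mathbb E_\phi\min_\gamma\{L(\phi\gamma)+\mathrm{pen}(\gamma)\}.
$$
This function is invariant under all orthogonal maps that commute with $\Sigma$. Thus $\hat\beta^\infty$ is monotone, and it is equivariant under these maps almost everywhere. Both properties pass to $L^2$ limits under a standard Gaussian $c$. A linear map with these two properties has the form $f(\Sigma)$ with $f\ge0$. ∎

### Theorem 4 (distance from ridge mixtures)

*Proof.* Write $b=\phi\hat\gamma$ and $s=\mathbb E_\phi\|\hat\gamma\|_2^2/d$. We may assume that $s$ is finite.

*Step 1: a variational inequality.* Let $V$ be a $p\times p$ matrix with $V+V'\succeq0$. Then $Q_t=e^{-tV}$ is a contraction for $t\ge0$. If $\tilde\phi$ is an independent copy of $\phi$, the matrix
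$$
\phi_t=Q_t\phi+(I-Q_tQ_t')^{1/2}\tilde\phi
$$
has the law of $\phi$. The expected minimum in (1) is therefore the same for $\phi_t$ and $\phi$. Using $\hat\gamma$ as a candidate for $\phi_t$ and cancelling the expected penalty gives
$$
\mathbb EL(Q_tb)+\tfrac s2\,\mathrm{trace}\big(\Sigma(I-Q_tQ_t')\big)\ge\mathbb EL(b).
$$
Differentiating at $t=0$, we obtain
$$
\mathbb E\big[(c-\Sigma b)'Vb\big]+\tfrac s2\,\mathrm{trace}\big(\Sigma(V+V')\big)\ge0.\tag{15}
$$

*Step 2: a factorization.* We choose $V$ by spectral factorization, as in the theory of positive real functions (Anderson, 1967). Fix a unit vector $a$ and $\epsilon>0$. Put $z_i=\sqrt{\lambda_i}$ and $h=\epsilon+\max_\kappa a'\hat\beta^{\rm Ridge}_\kappa$. The rational function
$$
\mathcal G(z)=h-\sum_i\frac{a_ic_i}{\lambda_i-z^2}
$$
is real and even. It is at least $\epsilon$ on the imaginary axis and at infinity.

Collecting its zeros and poles in the open left half-plane gives $\mathcal G(z)=F(z)F(-z)$, where $F$ is real and rational with $F(\infty)=\sqrt h$. On the imaginary axis $|F|^2=\mathcal G\ge\epsilon$. The maximum principle for $1/F$ on the right half-plane then shows that $F(z_i)^2\ge\epsilon$.

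Define $u_i=-a_i/(2z_iF(z_i))$. Then $u'\Sigma u\le1/(4\epsilon)$. Comparing the residues of $\mathcal G(z)=F(z)F(-z)$ at the points $-z_i$ gives
$$
F(z)=\sqrt h+\sum_i\frac{u_ic_i}{z+z_i}.
$$

*Step 3: conclusion.* Take $V_{ij}=2u_iu_jz_j/(z_i+z_j)$, and put $x=\sum_iz_iu_ib_i$. Then $V+V'=2uu'$ and $b'\Sigma Vb=x^2$. Moreover,
$$
(V'c)_j=2z_ju_j\big(F(z_j)-\sqrt h\big)=-a_j-2\sqrt h\,z_ju_j .
$$
Consequently,
$$
(c-\Sigma b)'Vb=-a'b-2\sqrt h\,x-x^2\le h-a'b .
$$
By (15),
$$
a'\hat\beta^\infty\le\max_\kappa a'\hat\beta_\kappa^{\rm Ridge}+\epsilon+\frac s{4\epsilon}.
$$
The infimum of the last two terms over $\epsilon$ is $\sqrt s$. This holds for every unit vector $a$, so $\hat\beta^\infty$ is within distance $\sqrt s$ of the convex hull of the compact ridge path. This proves (6). ∎
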